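# Bellman Diffusion Dynamics: Convergence Without an Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman Diffusion (Li et al., 2024) generates samples with a stochastic differential equation (SDE) whose drift is the gradient of the target density and whose variance is the density itself. Its main theorem asserts exponential convergence in KL divergence under a log-Sobolev inequality. We set out to simplify the proof, but **the theorem is false as stated, so no proof at full strength exists**. It fails for every target with bounded Hessian, including all Gaussians and all compactly supported targets that it covers. It still fails if the constants may depend on the initial density. We then give a short proof of a corrected theorem under the original assumptions. The corrected bound has two explicit remainder terms, and it implies convergence in KL and Wasserstein-2 from every initial density with finite KL divergence. For a standard Gaussian target and a bounded, compactly supported initial density, the true rate is $t^{-1+o(1)}$.

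## 1 Introduction

Generative models that learn a density and its gradient directly are attractive in distributional reinforcement learning, because both quantities transform linearly under a Bellman update. To sample from a target density $\pi$ on $\mathbb R^D$ using these two fields, Li et al. (2024) proposed *Bellman Diffusion Dynamics*:

$$
\mathrm dX_t=\nabla\pi(X_t)\,\mathrm dt+\sqrt{\pi(X_t)}\,\mathrm dW_t,\qquad X_0\sim p_0. \tag{1}
$$

Let $p_t$ be the density of $X_t$. Their Theorem 4.1 states that, under Assumption 1 below, every $p_0$ satisfies

$$
W_2^2(p_t,\pi)\lesssim \mathrm{KL}(p_t\|\pi)\lesssim e^{-2\alpha t}\,\mathrm{KL}(p_0\|\pi), \tag{2}
$$

with $\alpha>0$ and the hidden constants depending only on $\pi$.

**Motivation and problem.** Both coefficients of Eq. (1) are tiny in the tails of a Gaussian, so a particle placed there barely moves. This is at odds with the second inequality in (2). Its published proof uses an upper bound on $\pi$ at a step that needs a lower bound (Sec. 2.2).

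**Our approach: traps and cutoffs.** We treat the low-density region separately. For the disproof, we find balls of very small mass from which the process is unlikely to move far in a given time. For the repair, we apply the log-Sobolev inequality after multiplying by a cutoff supported in $\{\pi\ge\delta\}$, where the missing lower bound does hold.

**Theoretical results.** Theorem 1 refutes (2). Theorem 2 is our replacement, and it preserves the conclusion that the dynamics converge to the target. Theorem 3 determines the rate for a Gaussian. It also rules out the logarithmic sampling time in Theorem 4.2 of Li et al. (2024).

## 2 Entropy Decay for Bellman Diffusion

This section fixes the setting and locates the error in the published argument.

### 2.1 Setting

Put $U=\{\pi>0\}$ and $\pi(A)=\int_A\pi$. Integrals are with respect to Lebesgue measure, and those weighted by $\pi$ are over $U$. For $u\ge0$, let

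$$
\mathrm{Ent}(u)=\int u\log u\;\pi-\Big(\int u\,\pi\Big)\log\Big(\int u\,\pi\Big).
$$

Thus $\mathrm{KL}(h\pi\|\pi)=\mathrm{Ent}(h)$ when $h\pi$ is a probability density. The generator of Eq. (1) is

$$
\mathcal Lf=\nabla\pi\cdot\nabla f+\tfrac12\pi\Delta f,
$$

which equals $\frac1{2\pi}\nabla\cdot(\pi^2\nabla f)$ on $U$. The following hypotheses are those of Li et al. (2024, Assumption C.1).

**Assumption 1.** The probability density $\pi$ has three properties.

1. It belongs to $C^2(\mathbb R^D)$.
2. For some $\alpha>0$, the log-Sobolev inequality (LSI) $\mathrm{KL}(q\|\pi)\le\frac1{2\alpha}\int q\,|\nabla\log(q/\pi)|^2$ holds for all $C^1$ densities $q$.
3. It is bounded with compact support, or $\pi(x)/|x|^D\to0$ as $|x|\to\infty$.

### 2.2 The Missing Property

Formally, the entropy dissipates at the rate

$$
-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t\|\pi)=\frac12\int\pi\,p_t\,\Big|\nabla\log\frac{p_t}\pi\Big|^2 .
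$$

This integral has an extra factor $\pi$ compared with the one in the LSI. Step (e) in Appendix C.2 of Li et al. (2024) bounds it from below by replacing that factor with $\sup\pi$. The valid inequality goes the other way. The step would work with a constant $m$ having the following property.

> **Lower bound on the speed.** There is $m>0$ such that $\pi\ge m$ on $U$.

A positive continuous density on a torus has this property. No continuous density on $\mathbb R^D$ has it: its infimum is zero, so by the intermediate value theorem it takes arbitrarily small positive values.

## 3 Method: Traps and Cutoffs

We now state our tools. Their proofs are in Appendix A.

### 3.1 Low-Density Traps

If the Hessian of $\pi$ is bounded, then $\sqrt\pi$ is Lipschitz. Near a point $a$, the density therefore changes by at most a constant factor over a small multiple of the distance $\sqrt{\pi(a)}$. This is also the scale on which the process moves in unit time.

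**Proposition 1 (Traps).** *Let $\pi\in C^2(\mathbb R^D)$ have bounded Hessian. Fix $t\ge0$ and $\eta\in(0,1)$. There is a constant $C=C(\pi,t,\eta)$ for which one can find balls $A\subset A'$, with $\pi(A)>0$ arbitrarily small, such that*

$$
\pi(A')\le C\,\pi(A),\qquad \mathbb P_x(X_t\in A')\ge1-\eta\quad\text{for all }x\in A.
$$

### 3.2 Cutting Off the Low-Density Region

**Definition 1 (Cutoff Cost).** A *$\delta$-cutoff* is a Lipschitz function $\chi:\mathbb R^D\to[0,1]$ with compact support contained in $\{\pi\ge\delta\}$. Let $\Phi(s)=s\log(e/s)$, which increases on $[0,1]$ from $\Phi(0)=0$. Define

$$
R(\delta)=\inf_{\chi}\left\{\frac4\alpha\int|\nabla\chi|^2\pi+\Phi\Big(\int(1-\chi^2)\pi\Big)\right\},
$$

where the infimum is over all $\delta$-cutoffs.

**Proposition 2 (Cheap Cutoffs).** *If $\pi\in C^2$ and $\int\pi^2<\infty$, there are $\delta_n$-cutoffs $\chi_n$, with $\delta_n>0$, such that*

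$$
\int(1-\chi_n^2)\pi+\int|\nabla\chi_n|^2(\pi+\pi^2)\longrightarrow0.
$$

*Under Assumption 1, we have $\int\pi^2<\infty$ and $R(\delta)\to0$ as $\delta\downarrow0$.*

These cutoffs also justify the dissipation formula, even when $\pi$ has zeros. Write

$$
I(u)=\frac12\int\pi^2\,\frac{|\nabla u|^2}{u}.
$$

**Proposition 3 (Dissipation).** *Let $\pi\in C^2$ and $\int\pi^2<\infty$. There is a $\pi$-symmetric Markov semigroup $(P_t)$, with $P_t1=1$, that has the following properties.*

1. *If $p_0=h\pi$, then Eq. (1) does not explode and $p_t=(P_th)\pi$.*
2. *If $0<\epsilon\le u\le B$, then $t\mapsto\mathrm{Ent}(P_tu)$ is continuous on $[0,\infty)$. For $t>0$, we have $P_tu\in H^1_{\rm loc}(U)$ and $\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(P_tu)=-I(P_tu)$.*

The next inequality replaces the invalid step.

**Proposition 4 (LSI with a Remainder).** *Under Assumption 1, let $u\in H^1_{\rm loc}(U)$ satisfy $0<\epsilon\le u\le B$. Then, for every $\delta>0$,*

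$$
\mathrm{Ent}(u)\le\frac{2}{\alpha\delta}\,I(u)+B\,R(\delta).
$$

## 4 Main Theory

We give the obstruction, the corrected theorem, and the Gaussian rate, in that order. Their proofs are in Appendix B.

### 4.1 Failure of Exponential Convergence

**Theorem 1 (No Rate of Convergence).** *Let $\pi\in C^2(\mathbb R^D)$ be any probability density with bounded Hessian.*

*(a) For every $t\ge0$,*

$$
\sup_{p_0:\;0<\mathrm{KL}(p_0\|\pi)<\infty}\frac{\mathrm{KL}(p_t\|\pi)}{\mathrm{KL}(p_0\|\pi)}=1.
$$

*(b) For every positive function $\rho$ with $\rho(t)\to0$ as $t\to\infty$, there is a density $p_0$ with $\mathrm{KL}(p_0\|\pi)\le1$ and*

$$
\limsup_{t\to\infty}\frac{\mathrm{KL}(p_t\|\pi)}{\rho(t)}=\infty.
$$

The standard Gaussian has bounded Hessian and satisfies Assumption 1 with $\alpha=1$ (Gross, 1975). Hence (2) is false in every dimension. Compact support does not help, since a compactly supported $C^2$ function has bounded Hessian. By part (b), neither a slower rate nor constants depending on $p_0$ can restore the statement.

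### 4.2 Corrected Steady-State Analysis

**Theorem 2 (Convergence with Remainders).** *Let $\pi$ satisfy Assumption 1, and let $p_0=h\pi$ be any density with $\mathrm{KL}(p_0\|\pi)<\infty$. For all $t\ge0$, $\delta>0$ and $B\ge1$,*

$$
\boxed{\;\frac\alpha2W_2^2(p_t,\pi)\le\mathrm{KL}(p_t\|\pi)\le e^{-\alpha\delta t/2}\,\mathrm{KL}(p_0\|\pi)+B\,R(\delta)+\mathrm{Ent}\big((h-B)_+\big).\;} \tag{3}
$$

*In particular, $\mathrm{KL}(p_t\|\pi)\to0$ and $W_2(p_t,\pi)\to0$.*

The first remainder accounts for the region where the process is slow. The second vanishes whenever $p_0\le B\pi$. The theorem covers every target and initial density for which the right side of (2) is finite.

### 4.3 The Rate for a Gaussian Target

**Theorem 3 (Polynomial Rate).** *Let $\pi=\mathcal N(0,I_D)$, and let $p_0$ be any bounded density with compact support. As $t\to\infty$,*

$$
W_2^2(p_t,\pi)=t^{-1+o(1)},\qquad \mathrm{KL}(p_t\|\pi)=t^{-1+o(1)}.
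$$

*Moreover, $W_2(p_T,\pi)\le\varepsilon$ requires $T\ge\varepsilon^{-2+o(1)}$ as $\varepsilon\downarrow0$.*

The upper bound comes directly from Eq. (3), so Theorem 2 gives the optimal exponent here. Theorem 4.2 of Li et al. (2024) asserts that $T=O(\log(1/\varepsilon^2))$ suffices when, in addition, $\pi$ and $\nabla\pi$ are Lipschitz and are estimated accurately enough. The Gaussian meets these conditions, so that assertion fails even with exact fields.

## 5 Related Work

**Tempered Langevin diffusions.** Generators of the form $\pi^{-1}\nabla\cdot(\pi^{1-2d}\nabla f)$ with $d\ge0$ are used to speed up sampling in the tails (Roberts & Stramer, 2002; Fort & Roberts, 2005). Up to a factor of two, Eq. (1) is the case $d=-1/2$, which slows down there. For polynomial-tailed targets and $d\ge0$, Brešar & Mijatović (2024) and Mijatović & Xie (2026) prove lower bounds on convergence. The latter attribute slow convergence to finite-time laws having thinner tails than the target, which is also the mechanism behind Theorem 3. Monmarché & Wang (2026) give obstructions to exponential entropy decay for piecewise deterministic samplers. We know of no earlier correction of (2).

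**Weak functional inequalities.** Proposition 4 is a form of the weak LSI of Cattiaux, Gentil & Guillin (2007), which builds on the weak Poincaré inequality of Röckner & Wang (2001). Combining such an inequality with Grönwall's lemma and a truncation of the initial density comes from that line of work. The closest result is Cattiaux, Guillin & Wu (2010, Theorem 3.3), which passes from a weighted LSI to a weak LSI for a smaller energy through measure–capacity criteria. Our proof uses one cutoff and subadditivity of entropy, and needs no such criterion.

**Transport inequalities.** The first inequality in (2) and (3) is the theorem of Otto & Villani (2000). For completeness, we reproduce its proof by Bobkov, Gentil & Ledoux (2001).

## 6 Conclusion

Under the original assumptions, Bellman Diffusion Dynamics converge to the target from every initial density with finite KL divergence. The claimed exponential rate does not hold. Convergence can be arbitrarily slow for every target with bounded Hessian, and it is polynomial for a Gaussian even from a bounded, compactly supported start. We have not determined whether (2) holds for some particular targets with unbounded Hessian.

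# Appendix

## A Proofs for Sec. 3

### A.1 Prerequisites

**Square roots (Glaeser, 1963).** Suppose $\|\nabla^2\pi\|_{\rm op}\le H$ everywhere, with $H>0$. Taylor's formula gives

$$
0\le\pi\big(x-\nabla\pi(x)/H\big)\le\pi(x)-|\nabla\pi(x)|^2/(2H).
$$

Therefore

$$
|\nabla\pi|^2\le2H\pi,\qquad \sqrt\pi\ \text{ is }\sqrt{H/2}\text{-Lipschitz}. \tag{4}
$$

For the second statement, differentiate $\sqrt{\pi+\epsilon}$ and let $\epsilon\downarrow0$.

For a general nonnegative $\pi\in C^2$, Eq. (4) holds on each ball, with $H$ depending on the ball. Indeed, we may multiply $\pi$ by a smooth nonnegative bump equal to $1$ near the ball. Thus Eq. (1) has locally Lipschitz coefficients, and a pathwise unique strong solution up to explosion.

**Entropy.** We use the Gibbs variational formula $\mathrm{Ent}(u)=\sup\{\int fu\,\pi:\int e^f\pi\le1\}$. For $u,v\ge0$, a density $q$ and bounded $f$, it gives

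$$
\mathrm{Ent}(u+v)\le\mathrm{Ent}(u)+\mathrm{Ent}(v), \tag{5}
$$

$$
\int fq\le\mathrm{KL}(q\|\pi)+\log\int e^f\pi. \tag{6}
$$

By Jensen's inequality, a Markov operator preserving $\pi$ does not increase $\mathrm{Ent}$.

**Functional form of the LSI.** Let $g$ be smooth and bounded, with bounded gradient. Apply the LSI to $q\propto(g^2+\epsilon)\pi$ and let $\epsilon\downarrow0$ to get

$$
\mathrm{Ent}(g^2)\le\frac2\alpha\int|\nabla g|^2\pi. \tag{7}
$$

By mollification, Eq. (7) extends to bounded Lipschitz functions and to bounded, compactly supported functions in $H^1$. By Herbst's argument, it implies $\int e^{\lambda|x|}\pi<\infty$ for every $\lambda>0$ (Bakry et al., 2014, Proposition 5.4.1).

### A.2 Proof of Proposition 1

Let $H$ bound the Hessian and put $\ell=\sqrt{H/2}$. The coefficients of Eq. (1) are globally Lipschitz, so there is no explosion. For $a\in U$, set $r=\sqrt{\pi(a)}$. Let $A$ and $A'$ be the balls centered at $a$ with radii $r/(2\ell)$ and $Nr/\ell$, where $N\ge1$ is chosen below.

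By Eq. (4), $\sqrt\pi\ge r/2$ on $A$ and $\sqrt\pi\le(1+N)r$ on $A'$. Hence

$$
c\,r^{D+2}\le\pi(A)\le\pi(A')\le C_N\,r^{D+2}, \tag{8}
$$

with $c,C_N>0$ independent of $a$.

Let $V(x)=r^2+\ell^2|x-a|^2$. Eq. (4) gives $\pi\le2V$ and $|\nabla\pi|\le2\ell\sqrt{2V}$. Since $\ell|x-a|\le\sqrt V$,

$$
\mathcal LV=2\ell^2\,\nabla\pi\cdot(x-a)+D\ell^2\pi\le(4\sqrt2+2D)\ell^2V\le(D+3)HV.
$$

By Itô's formula, $e^{-(D+3)Hs}V(X_s)$ is a nonnegative local supermartingale, hence a supermartingale. We have $V\le2r^2$ on $A$ and $V\ge N^2r^2$ outside $A'$. For $x\in A$, Markov's inequality yields

$$
\mathbb P_x(X_t\notin A')\le 2e^{(D+3)Ht}/N^2.
$$

Choose $N$ to make this at most $\eta$, and take $C=C_N/c$. By Sec. 2.2, $r$ can be arbitrarily small, and so can $\pi(A)$ by Eq. (8). ∎

### A.3 Proof of Proposition 2

For $r>0$ and $0<\delta\le1/2$, define

$$
\theta_r(x)=\min\{1,(r+1-|x|)_+\},\qquad \chi=\theta_r\cdot\min\{1,(\pi/\delta-1)_+\}.
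$$

Then $\chi$ is a $\delta$-cutoff, and

$$
\int(1-\chi^2)\pi\le\int_{|x|>r}\pi+\int_{\pi<2\delta}\pi.
$$

Let $S=\{|x|\le r+1,\ \delta<\pi<2\delta\}$. Almost everywhere,

$$
|\nabla\chi|^2\le2\cdot\mathbf 1_{|x|>r}+2\delta^{-2}|\nabla\pi|^2\,\mathbf 1_S.
$$

On $S$ we have $\pi+\pi^2\le4\delta$. The local form of Eq. (4) also gives $|\nabla\pi|^2\le4H_r\delta$ there, with $H_r$ independent of $\delta$. Thus

$$
\int|\nabla\chi|^2(\pi+\pi^2)\le2\int_{|x|>r}(\pi+\pi^2)+32H_r\operatorname{vol}(S).
$$

For fixed $r$, the indicator $\mathbf 1_S$ tends to zero pointwise as $\delta\downarrow0$, so $\operatorname{vol}(S)\to0$ by dominated convergence. Taking $r$ large and then $\delta$ small produces the sequence $\chi_n$.

Under Assumption 1, $\pi\le C(1+|x|^D)$, and all moments of $\pi$ are finite by Appendix A.1. Hence $\int\pi^2<\infty$. Each $\chi_n$ is a $\delta$-cutoff for every $\delta\le\delta_n$, so $R(\delta)\to0$. ∎

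### A.4 Proof of Proposition 3

This is the standard Dirichlet form construction. We include it to check that no mass is lost at infinity or at the zeros of $\pi$.

*The semigroup.* For $f,g\in C_c^\infty(U)$, put

$$
\mathcal E(f,g)=\frac12\int\pi^2\,\nabla f\cdot\nabla g=-\int(\mathcal Lf)\,g\,\pi.
$$

Such a form is closable in $L^2(U,\pi)$, and its closure $(\mathcal E,\mathcal F)$ is a regular, strongly local Dirichlet form. Its semigroup $(P_t)$ is therefore the transition semigroup of a $\pi$-symmetric diffusion on $U$, possibly with finite lifetime (Fukushima et al., 1994, Sec. 3.1 and Theorems 7.2.1–7.2.2). Since $\pi$ is locally bounded above and away from zero on $U$, we have $\mathcal F\subset H^1_{\rm loc}(U)$, with the same gradient formula for $\mathcal E$. By mollification, $\mathcal F$ contains every cutoff.

Proposition 2 gives $\chi_n\to1$ in $L^2(\pi)$ and $\mathcal E(\chi_n,\chi_n)\to0$. The form is closed, so $1\in\mathcal F$ and $\mathcal E(1,1)=0$. Thus $P_t1=1$. Started from $h\pi$, the diffusion therefore has infinite lifetime, and by symmetry its marginals are $(P_th)\pi$.

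*Identification with Eq. (1).* Each $f\in C_c^\infty(U)$ is in the domain of the generator, which acts on it as $\mathcal L$. So $P_tf-f=\int_0^tP_s\mathcal Lf\,\mathrm ds$ almost everywhere. The marginals are absolutely continuous, so the Markov property makes $f(X_t)-\int_0^t\mathcal Lf(X_s)\,\mathrm ds$ a martingale.

Stopping on exit from compact subsets of $U$ gives a local martingale for every smooth $f$. A continuous process with this property is a weak solution of the corresponding SDE (Karatzas & Shreve, 1991, Proposition 5.4.6). By pathwise uniqueness, it coincides with the strong solution of Eq. (1). This proves part 1.

*Dissipation.* Let $u_t=P_tu$, so that $\epsilon\le u_t\le B$ and $\int u_t\pi$ is constant. By the spectral theorem, $t\mapsto u_t$ is continuous in $L^2(\pi)$. For $t>0$, it is continuously differentiable and takes values in the domain of the generator. Since $\log$ is Lipschitz on $[\epsilon,B]$ and $1\in\mathcal F$, we have $\log u_t\in\mathcal F$. Hence

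$$
\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(u_t)=\int(\partial_tu_t)\log u_t\;\pi=-\mathcal E(u_t,\log u_t)=-I(u_t).\qquad∎
$$

### A.5 Proof of Proposition 4

Fix a $\delta$-cutoff $\chi$ and split $u=\chi^2u+(1-\chi^2)u$. Apply Eq. (7) to $g=\chi\sqrt u$. Since $\chi^2\le\pi/\delta$,

$$
\mathrm{Ent}(\chi^2u)\le\frac2\alpha\int\Big(\chi^2\frac{|\nabla u|^2}{2u}+2u|\nabla\chi|^2\Big)\pi
\le\frac2{\alpha\delta}I(u)+\frac{4B}\alpha\int|\nabla\chi|^2\pi.
$$

The other piece is bounded by $B$ and has mass $m:=\int(1-\chi^2)u\,\pi\le B\int(1-\chi^2)\pi$. Thus

$$
\mathrm{Ent}\big((1-\chi^2)u\big)\le m\log\frac Bm\le B\,\Phi\Big(\frac mB\Big)\le B\,\Phi\Big(\int(1-\chi^2)\pi\Big).
$$

Add the two bounds using Eq. (5), and take the infimum over $\chi$. ∎

## B Proofs for Sec. 4

### B.1 Proof of Theorem 1

The first inequality in Eq. (8) holds for every $a\in U$, and $\pi(A)\le1$. So $\pi$ is bounded and Proposition 3 applies. Jensen's inequality then shows that the supremum in (a) is at most $1$.

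Take balls $A\subset A'$ from Proposition 1, and set

$$
q_A=\frac{\pi\mathbf 1_A}{\pi(A)},\qquad K=\mathrm{KL}(q_A\|\pi)=\log\frac1{\pi(A)}.
$$

Here $K$ can be made arbitrarily large with $C$ fixed. For $\lambda\ge0$, apply Eq. (6) to $f=\lambda\mathbf 1_{A'}$. Since $\log\int e^f\pi\le e^\lambda\pi(A')$, every density $q$ satisfies

$$
\mathrm{KL}(q\|\pi)\ge\lambda\,q(A')-Ce^{\lambda-K}. \tag{9}
$$

**(a)** Take $p_0=q_A$, $q=p_t$ and $\lambda=K$. Then

$$
\mathrm{KL}(p_t\|\pi)\ge(1-\eta)K-C.
$$

Divide by $K$, let $K\to\infty$, and then let $\eta\downarrow0$.

**(b)** Choose $t_n\uparrow\infty$ with $\rho(t_n)\le4^{-n}$ for $n\ge1$. Apply Proposition 1 at time $t_n$ with $\eta=1/2$, obtaining a constant $C_n$. Choose the balls $A_n\subset A_n'$ so that $K_n\ge1$ and $C_ne^{-K_n/2}\le2^{-n}/8$. Put

$$
w_n=\frac{2^{-n}}{K_n},\qquad p_0=\Big(1-\sum_nw_n\Big)\pi+\sum_nw_n\,q_{A_n}.
$$

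By convexity, $\mathrm{KL}(p_0\|\pi)\le\sum_nw_nK_n=1$. Since $p_0\ge w_nq_{A_n}$, we have $p_{t_n}(A_n')\ge w_n/2$. Eq. (9) with $\lambda=K_n/2$ gives

$$
\mathrm{KL}(p_{t_n}\|\pi)\ge\frac{2^{-n}}4-\frac{2^{-n}}8\ge\frac{2^n}8\,\rho(t_n).\qquad∎
$$

### B.2 Proof of Theorem 2

**The KL bound.** Suppose first that $0<\epsilon\le u\le B$, and let $F(t)=\mathrm{Ent}(P_tu)$. Propositions 3 and 4 give $F'\le-\frac{\alpha\delta}2\big(F-BR(\delta)\big)$. By Grönwall's lemma,

$$
\mathrm{Ent}(P_tu)\le e^{-\alpha\delta t/2}\,\mathrm{Ent}(u)+BR(\delta). \tag{10}
$$

This extends to $0\le u\le B$. Indeed, replacing $u$ by $\max\{u,\epsilon\}$ changes both $u$ and $P_tu$ by at most $\epsilon$, and we may let $\epsilon\downarrow0$.

Now take $u=\min\{h,B\}$ and $v=(h-B)_+$. Eq. (5) and Jensen's inequality give

$$
\mathrm{KL}(p_t\|\pi)=\mathrm{Ent}(P_tu+P_tv)\le\mathrm{Ent}(P_tu)+\mathrm{Ent}(v).
$$

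The function $\psi(s)=s\log s-s+1$ is nonnegative, and it increases on $[1,\infty)$. Since $B\ge1$,

$$
\mathrm{Ent}(u)=\int\psi(u)\pi-\psi\Big(\int u\pi\Big)\le\int\psi(h)\pi=\mathrm{KL}(p_0\|\pi).
$$

Together with Eq. (10), these prove the second inequality in Eq. (3).

**Convergence.** In Eq. (3), let $t\to\infty$ and then $\delta\downarrow0$. By Proposition 2,

$$
\limsup_{t\to\infty}\mathrm{KL}(p_t\|\pi)\le\mathrm{Ent}\big((h-B)_+\big).
$$

As $B\to\infty$, the right side tends to zero by dominated convergence, because $v\le h$ and $|v\log v|\le1+h\log_+h\in L^1(\pi)$.

**The Wasserstein bound (Bobkov et al., 2001).** For bounded Lipschitz $f$, let

$$
Q_s(x)=\inf_y\Big\{f(y)+\frac{|x-y|^2}{2s}\Big\},\qquad Q_0=f.
$$

By the Hopf–Lax theorem, $Q$ is bounded, is Lipschitz in $(s,x)$, and satisfies $\partial_sQ_s=-\frac12|\nabla Q_s|^2$ almost everywhere (Evans, 2010, Sec. 3.3.2). Put $Z(s)=\int e^{\alpha sQ_s}\pi$. For almost every $s\in(0,1)$, Eq. (7) with $g=e^{\alpha sQ_s/2}$ gives

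$$
sZ'-Z\log Z=\mathrm{Ent}(e^{\alpha sQ_s})-\frac{\alpha s^2}2\int|\nabla Q_s|^2e^{\alpha sQ_s}\pi\le0.
$$

So the locally Lipschitz function $s^{-1}\log Z(s)$ is nonincreasing. Its limit at $0$ is $\alpha\int f\pi$, whence $\log Z(1)\le\alpha\int f\pi$. By Eq. (6),

$$
\alpha\Big(\int Q_1\,p_t-\int f\pi\Big)\le\mathrm{KL}(p_t\|\pi).
$$

By Kantorovich duality (Villani, 2003, Chapter 1), the supremum of the bracket over bounded Lipschitz $f$ is $\frac12W_2^2(p_t,\pi)$. ∎

### B.3 Proof of Theorem 3

Here $\alpha=1$, and $p_0\le B\pi$ for some $B\ge1$. By Proposition 3, $p_s\le B\pi$ for all $s$. Fix $\beta>0$ and put $r=\sqrt{2\beta\log t}$. As $t\to\infty$, uniformly for $r-1\le|x|\le r+1$,

$$
\pi(x)=t^{-\beta+o(1)},\qquad|\nabla\pi(x)|=t^{-\beta+o(1)},\qquad \int_{|y|>r}\pi=t^{-\beta+o(1)}. \tag{11}
$$

**Upper bound.** Take $\beta<1$ and $\delta=\min_{|x|\le r+1}\pi=t^{-\beta+o(1)}$. The function $\theta_r$ from Appendix A.3 is a $\delta$-cutoff, so Eq. (11) gives $R(\delta)\le t^{-\beta+o(1)}$. By Theorem 2,

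$$
\tfrac12W_2^2(p_t,\pi)\le\mathrm{KL}(p_t\|\pi)\le\exp\big(-t^{1-\beta+o(1)}\big)\,\mathrm{KL}(p_0\|\pi)+t^{-\beta+o(1)}=t^{-\beta+o(1)}.
$$

**Lower bound.** Take $\beta>1$. Fix a nonzero, smooth, $1$-Lipschitz function $\varphi$ supported in the unit ball. Choose $a$ with $|a|=r$ and set $f(x)=\varphi(x-a)^2$. By Eq. (11),

$$
\int f\pi=t^{-\beta+o(1)},\qquad\int|\mathcal Lf|\,\pi\le t^{-2\beta+o(1)}.
$$

For large $t$, the supports of $f$ and $p_0$ are disjoint. Itô's formula then gives, for all $s\le t$,

$$
\int fp_s=\int_0^s\!\!\int(\mathcal Lf)\,p_\tau\,\mathrm d\tau\le Bt\int|\mathcal Lf|\,\pi\le t^{1-2\beta+o(1)}.
$$

Since $\beta>1$, this is at most $\frac14\int f\pi$ for large $t$. For any coupling $(Y,Y')$ of $\pi$ and $p_s$, Minkowski's inequality gives

$$
\|Y-Y'\|_{L^2}\ge\|\varphi(Y-a)\|_{L^2}-\|\varphi(Y'-a)\|_{L^2}\ge\frac12\Big(\int f\pi\Big)^{1/2}.
$$

Therefore

$$
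\inf_{s\le t}W_2^2(p_s,\pi)\ge t^{-\beta+o(1)}. \tag{12}
$$

Letting $\beta\uparrow1$ in the upper bound and $\beta\downarrow1$ in the lower bound proves both rates.

Finally, let $\gamma>\beta>1$ and $t=\varepsilon^{-2/\gamma}$. For small $\varepsilon$, the right side of Eq. (12) exceeds $\varepsilon^2$. Hence $W_2(p_T,\pi)\le\varepsilon$ forces $T>\varepsilon^{-2/\gamma}$, and $\gamma>1$ is arbitrary. ∎
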